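# Covariate effects in multivariate point patterns without weak dependence: the price of an unspecified background

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-parametric model for multivariate point patterns, each intensity is a common unspecified background times a log-linear function of covariates. We ask how well the slopes can be estimated when correlations need not decay. On a planar square of side $n$, we assume bounded covariates and parameters, a background with bounded mean fourth power, and bounded isotropic pair correlation functions that are compatible with a constant intensity. A median over dyadic scales of pairwise conditional likelihood estimators then has error of order $(\log n)^{-3/2}$, uniformly, whenever an observable measure of information is bounded away from zero. This rate is minimax. For two types and one sufficiently regular, locally varying covariate, no estimator improves on it, even if all pair correlation functions are known and close to one. The logarithm is the price of the unknown background: with two types and a known background, order $n^{-1/4}$ is attainable. Within the class of isotropic log Gaussian Cox processes the minimax rate is $n^{-1/2}$, and order $n^{-1}$ is attained if the spectral densities are radially non-increasing. For uniformly bounded backgrounds and general dependence, we only locate the minimax rate between $(\log n)^{-2}$ and $(\log n)^{-3/2}$.

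*Keywords:* conditional likelihood, cross pair correlation function, isotropy, long-range dependence, minimax rate, semi-parametric.

## 1 Introduction

Locations of crimes, diseases or trees of several types often share an intensity component that is too complicated to model. Diggle and Rowlingson (1994) removed such a background by conditioning on the locations and modelling only the types. They worked with an independent Poisson process of controls, as did Guan et al. (2008) and Xu et al. (2019). Hessellund et al. (2019) dispensed with both the Poisson assumption and independence between types. Their model has since been used for second-order inference (Hessellund et al., 2022) and quasi-likelihood estimation (Chu et al., 2022), and Jensen et al. (2025) give a counterpart for finite-range Markov processes.

Hessellund et al. (2019) place two kinds of restriction on dependence. The cross pair correlation functions are isotropic, which is mainly used to estimate standard errors. Correlations also decay, in the sense of their conditions C3 and N1, and this drives their limit theory. Decay is hard to check in this model, since a latent field with a long range looks like part of the background. This paper asks what remains if isotropy is kept and decay is dropped.

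The intercepts are then lost, and the multinomial logistic estimator of the slopes is not uniformly consistent. We show that the slopes nevertheless remain uniformly estimable, under moment conditions and provided the data contain enough informative pairs. On a square of side $n$ the minimax rate is $(\log n)^{-3/2}$ (Theorems 1 and 2). The slow rate arises from the combination of an unknown background and general dependence. Knowing the background, having independent Poisson controls, or having log Gaussian dependence each restores a polynomial rate (Theorem 3). We know of no earlier rate for this model that requires neither decay of correlations nor a model for the dependence.

Several of our tools are borrowed. Conditioning on an unordered pair goes back to Kalbfleisch (1978) and Liang and Qin (2000). Within strata it gives the extended Mantel–Haenszel estimator of Liang (1987), and the robustness of Mantel–Haenszel estimators to dependence within strata was noted by Liang (1985). Suppressing low frequencies is an established remedy in linear models, both for long memory (Robinson and Hidalgo, 1997) and for spatial confounding (Paciorek, 2010; Datta and Stein, 2025). Müller and Watson (2022) obtain inference that is robust to restricted classes of strong spatial correlation. Isotropy enters our proofs through a trace inequality of the kind in Agmon and Hörmander (1976). The lower bound uses the method of two fuzzy hypotheses (Tsybakov, 2009) and a cascade resembling those of Barral and Mandelbrot (2002).

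Section 2 fixes notation, Section 3 defines the estimators and Section 4 states the results. Section 5 lists what remains open. All proofs are in the Appendix.

## 2 Background on multivariate point processes

Let $W=[0,n)^2$ with $n=2^m$, $m\ge1$, and let $X_1,\dots,X_p$ be disjoint point processes on $W$. The intensities $\lambda_i$ and the cross pair correlation functions (PCFs) $g_{ij}$ are defined by Campbell's formulae,
$$
\mathrm E\sum_{u\in X_i}f(u)=\int f\lambda_i,\qquad 
\mathrm E\sum^{\ne}_{u\in X_i,\,v\in X_j}f(u,v)=\iint f(u,v)\lambda_i(u)\lambda_j(v)g_{ij}(u,v)\,du\,dv .
$$
We assume second-order isotropy: $g_{ij}(u,v)=g_{ij}(\|u-v\|)$.

In a Cox process there are random fields $A_i\ge0$ with mean one, given which the $X_i$ are independent Poisson processes with intensities $\Lambda_i=\lambda_iA_i$. Then $g_{ij}(u,v)=\mathrm E A_i(u)A_j(v)$. In an isotropic log Gaussian Cox process (LGCP), $A_i=\exp(Y_i-\frac12\operatorname{Var}Y_i)$. Here $(Y_1,\dots,Y_p)$ is a centred Gaussian field on $\mathbb R^2$ whose cross covariances are continuous functions of distance.

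We use two standard facts. If the random intensities $\Lambda_i,\Lambda_i'$ of two Cox processes are defined on one probability space, the total variation distance between the processes is at most
$$
\textstyle\sum_i\mathrm E\int_W|\Lambda_i-\Lambda_i'|. \tag{2.1}
$$
If $P,P'$ are independent Poisson processes with expected counts $t,t'$, and $|h|\le1$, then
$$
\textstyle\operatorname{Var}\sum_{u\in P}\sum_{v\in P'}h(u,v)\le tt'(1+t+t'). \tag{2.2}
$$

For $k=0,\dots,m$, let $\mathcal D_k$ be the partition of $W$ into squares of side $2^k$, and let $\operatorname{av}_k$ denote the average over $Q\in\mathcal D_k$. For a function $f$, we write $f_k$ for the function that equals the mean of $f$ on each $Q\in\mathcal D_k$.

## 3 Pairwise conditional logistic regression

### 3.1 Semi-parametric model and pairwise likelihood

Following Hessellund et al. (2019), let
$$
\lambda_i(u)=\lambda_0(u)\exp[\gamma_i+\beta_i^{\mathsf T}z(u)],\qquad \gamma_p=0,\quad\beta_p=0,
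$$
where $z(u)\in\mathbb R^q$ is known and $\lambda_0\ge0$ is unknown. The target is $\beta=(\beta_1,\dots,\beta_{p-1})$, with true value $\beta^*$.

Put $\Delta=\Delta(u,v)=z(u)-z(v)$ and $\sigma(x)=1/(1+e^{-x})$. Suppose that $u$ and $v$ are occupied by one point of type $i$ and one of type $j$. The probability that the type $i$ point is the one at $u$ is
$$
\frac{\lambda_i(u)\lambda_j(v)g_{ij}(u,v)}{\lambda_i(u)\lambda_j(v)g_{ij}(u,v)+\lambda_i(v)\lambda_j(u)g_{ij}(v,u)}=\sigma[(\beta_i-\beta_j)^{\mathsf T}\Delta].
$$
The background and intercepts cancel, and by isotropy so does the cross PCF. Using pairs within squares of side $2^k$ gives the concave log composite likelihood
$$
\ell^{(k)}(\beta)=\operatorname{av}_k|Q|^{-2}\sum_{i<j}\ \sum_{u\in X_i\cap Q}\ \sum_{v\in X_j\cap Q}\log\sigma[(\beta_i-\beta_j)^{\mathsf T}\Delta].
$$
Let $\hat\beta^{(k)}$ be its maximizer, or zero if there is no unique maximizer. We measure the information at scale $k$ by
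$$
\hat\kappa^{(k)}=\min_{i<p}\operatorname{eig}_{\min}\Big[\operatorname{av}_k|Q|^{-2}\sum_{u\in X_i\cap Q}\ \sum_{v\in X_p\cap Q}\Delta\Delta^{\mathsf T}\Big]. \tag{3.1}
$$

### 3.2 Combining the scales

The score of $\ell^{(k)}$ has mean zero, but without weak dependence it need not be close to zero. We shall see that it can be large at only a few scales. We therefore define
$$
\hat\beta=\text{the coordinatewise median of }\hat\beta^{(0)},\dots,\hat\beta^{(m)}.
$$
Let $\hat\kappa$ be the largest number that is at most $\hat\kappa^{(k)}$ for at least three quarters of the $k$. Neither $\hat\beta$ nor $\hat\kappa$ requires an estimate of a PCF.

## 4 Asymptotic properties

Fix $K\ge2$. Constants $c,C>0$ depend only on $K,p,q$ unless stated otherwise. The covariates and the law of $X$ may change with $n$.

### 4.1 Uniform consistency

- **A1** The quantities $\|z(u)\|$, $|\gamma_i|$, $\|\beta_i^*\|$ and $|W|^{-1}\int_W\lambda_0^4$ are at most $K$.
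- **A2** The PCFs are isotropic and at most $K$. For each $i$ and each compactly supported $\varphi\in L^2(\mathbb R^2)$,
$$
[\varphi]_i^2:=K\int\varphi^2+\iint\varphi(u)\varphi(v)g_{ii}(\|u-v\|)\,du\,dv\ \ge0 .
$$

A1 is weaker than boundedness of the intensities. It accommodates log Gaussian backgrounds such as the one simulated by Hessellund et al. (2019). The inequality in A2 holds whenever $g_{ii}$ is the PCF of some process on the plane with constant intensity at least $1/K$. Neither condition says anything about decay.

**Theorem 1.** *Under A1 and A2,*
$$
\mathrm E\big[\hat\kappa\min(1,\|\hat\beta-\beta^*\|)\big]^{2/3}\le C/\log n .
$$
*Hence, for $\kappa>0$ and $0<t\le(\log n)^{3/2}$,*
$$
\mathrm P\big(\|\hat\beta-\beta^*\|\ge t(\log n)^{-3/2},\ \hat\kappa\ge\kappa\big)\le C(t\kappa)^{-2/3}.
$$

The proof is in Section A. Some factor like $\hat\kappa$ is needed, because A1 and A2 allow $X$ to be empty with probability $1/2$. The next condition, which asks for local variation of the covariates, controls this factor for common Cox processes.

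- **A3** For every $k$, $\operatorname{eig}_{\min}\big[\operatorname{av}_k|Q|^{-2}\iint_{Q^2}\Delta\Delta^{\mathsf T}\lambda_0(u)\lambda_0(v)\,du\,dv\big]\ge1/K$.

**Proposition 1.** *Let $X$ be a Cox process satisfying A1, A3 and $\mathrm E A_i(u)^{-1}\le K$ for all $i,u$. Then $\mathrm P(\hat\kappa^{(k)}<t)\le C(t^{1/2}+t^{-2}n^{-2})$ for all $k$ and $t>0$, and the same bound holds for $\hat\kappa$.*

The proof is in Section C. For an LGCP, $\mathrm E A_i(u)^{-1}=g_{ii}(0)$, so the moment condition follows from A2.

### 4.2 A matching lower bound

Let $p=2$ and $q=1$. We consider covariates $z:\mathbb R^2\to[-1,1]$ satisfying the following condition.

- **L1** For all $t\in\mathbb R^2$, $\int_W|z(u+t)-z(u)|\,du\le K|W|\,\|t\|$. Moreover, $|W|^{-1}\int_W(z-z_0)^2\ge1/K$.

The first part covers Lipschitz covariates, and covariates that are constant on tracts with bounded boundary length per unit area. The second part says that $z$ varies within unit squares.

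**Theorem 2.** *Assume L1 and let $0<\rho<1$. There are $c>0$ and $n_0$, depending only on $K$ and $\rho$, with the following property. For each $n\ge n_0$ there is a function $g$ with $1\le g\le1+\rho$ such that, for every estimator $\tilde\beta$, some Cox process satisfies A1–A3,*
$$
g_{11}=g_{22}=g,\qquad g_{12}=1,\qquad |W|^{-1}\int_W(\lambda_0-1)^4\le\rho ,
$$
*and*
$$
\mathrm P\big(|\tilde\beta-\beta^*|\ge c(\log n)^{-3/2},\ \hat\kappa\ge1/K\big)\ge2/5 .
$$
*If we also require $|\lambda_0-1|\le\rho$ everywhere, the conclusion holds with $(\log n)^{-2}$ in place of $(\log n)^{-3/2}$.*

The proof is in Section B. Theorems 1 and 2 together identify the minimax rate under A1 and A2. The lower bound is a worst-case statement, and its least favourable process changes with $n$.

The exponent has a simple origin. The variance of the background and the spectral mass of the dependence are each shared among about $\log n$ scales. At a typical scale, the background thus has amplitude at most of order $(\log n)^{-1/2}$, and the dependence has mass at most of order $(\log n)^{-1}$. The error at that scale is governed by the product of the two.

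### 4.3 Polynomial rates

Write $R_n=\mathrm E[\hat\kappa^{(0)}\min(1,\|\hat\beta^{(0)}-\beta^*\|)]$ for the weighted risk at the finest scale.

**Theorem 3.** *Assume A1 and A2.*

*(a) If $p=2$ and $X_2$ is a Poisson process independent of $X_1$, then $R_n\le Cn^{-1/4}$.*

*(b) If $X$ is an isotropic LGCP, then $R_n\le Cn^{-1/2}$.*

*(c) If in addition each $Y_i$ has a spectral density that is a non-increasing function of $\|\omega\|$, then $R_n\le Cn^{-1}$.*

*(d) The rate in (b) is sharp, even with known nuisance parameters. Let $p=2$, $z(u)=\cos u_1$, $\lambda_0=1$, $\gamma_1=0$ and $Y_2=0$, and let $Y_1$ have covariance function $J_0(r)/2$, where $J_0$ is the Bessel function. For large $n$, every estimator has $\mathrm P(|\tilde\beta-\beta^*|\ge cn^{-1/2})\ge2/5$ for some $|\beta^*|\le1$.*

The proof is in Section C. Part (a) also covers a known background, since $X_2$ can then be replaced by a simulated Poisson process. In (b) and (d), the effective sample size is the perimeter of the window rather than its area. Part (c) gives the usual rate $|W|^{-1/2}$. It covers sums of exponential, Matérn and Cauchy covariances, uniformly in their ranges and tail exponents.

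**Remark 1.** The multinomial logistic estimator $\tilde\beta$ can fail even in case (c). Take $\lambda_1=\lambda_2=1$, $z(u)=\cos u_1+u_2/n$, $Y_2=0$ and $Y_1(u)=U(u/n)$, where $U$ has an exponential covariance function. Let $N_i$ be the counts and $\bar z_i$ the means of $z$ over $X_i$. Since $\sigma'\le1/4$, the logistic score equations imply
$$
|\tilde\beta|\ge N_1N_2(N_1+N_2)^{-2}|\bar z_1-\bar z_2|.
$$
The ratios $N_i/n^2$ have positive limits, and $\bar z_1-\bar z_2\to\int(x_2-\frac12)e^{U}/\int e^{U}$ in probability, with integrals over $[0,1]^2$. This limit is not almost surely zero, although $\beta^*=0$.

**Remark 2.** If $Y_1$ is a normal variable that is constant in space, a change of $\gamma_1$ only shifts that variable, so the intercept is not consistently estimable. Isotropy cannot be weakened to stationarity either. With $z(u)=\cos u_1$ and $Y_1=\xi\cos u_1+\xi'\sin u_1$, for independent standard normal $\xi,\xi'$, a change of slope only shifts $\xi$.

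## 5 Concluding remarks

Isotropy can replace weak dependence as the source of uniform consistency for the slopes. With an unspecified background and otherwise arbitrary dependence, however, no estimator has a polynomial worst-case rate. Precise inference therefore rests on a further assumption, and Theorem 3 shows that this assumption need not be decay of correlations.

Three questions remain open. For uniformly bounded backgrounds, our bounds leave the exponent of $\log n$ between $-2$ and $-3/2$. We do not know whether the rate in Theorem 3(a) is optimal. Finally, we have derived neither limit distributions nor practical standard errors for the pairwise estimators.

## Appendix

Notation introduced in a proof is local to that proof. Auxiliary lemmas are in Section D.

### A Proof of Theorem 1

The gradient of $\ell^{(k)}$ at $\beta^*$ consists of sums and differences of the vectors
$$
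e^{(k)}=\operatorname{av}_k|Q|^{-2}\sum_{u\in X_i\cap Q}\ \sum_{v\in X_j\cap Q}\Delta\,\sigma(-\vartheta^{\mathsf T}\Delta),\qquad\vartheta=\beta_i^*-\beta_j^*, \tag{A.1}
$$
one for each pair $i<j$. We fix the pair and prove that
$$
\sum_{k=0}^m\big(\mathrm E\|e^{(k)}\|\big)^{2/3}\le C. \tag{A.2}
$$

*Step 1: separating the two points.* Put $s(u)=\exp\{-[\gamma_i-\gamma_j+\vartheta^{\mathsf T}z(u)]/2\}$ and
$$
M_1(f)=\sum_{u\in X_i}s(u)f(u),\qquad M_2(f)=\sum_{v\in X_j}f(v)/s(v).
$$
Both measures have mean density $\mu=(\lambda_i\lambda_j)^{1/2}\le C\lambda_0$. The summand in (A.1) equals $\psi(\Delta)s(u)/s(v)$, where $\psi(\Delta)=\Delta/[2\cosh(\vartheta^{\mathsf T}\Delta/2)]$ is smooth and odd. Multiplying by a smooth even cutoff and applying Fourier inversion gives
$$
\psi(\Delta)=\int\sin(\xi^{\mathsf T}\Delta)\chi(\xi)\,d\xi\quad\text{for }\|\Delta\|\le2K,\qquad\int\|\chi\|\le C.
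$$
With $a=\sin(\xi^{\mathsf T}z)$ and $b=\cos(\xi^{\mathsf T}z)$, we obtain $e^{(k)}=\int D_k(\xi)\chi(\xi)\,d\xi$, where
$$
D_k=\operatorname{av}_k|Q|^{-2}\big[M_1(a1_Q)M_2(b1_Q)-M_1(b1_Q)M_2(a1_Q)\big].
$$
We now fix $\xi$.

*Step 2: removing the diagonal terms.* By Campbell's formulae,
$$
\mathrm E M_1(f)^2\le[f\mu]_i^2+C\int f^2\lambda_0 .
$$
By A2, $[\cdot]_i$ is a Hilbert seminorm on $L^2(W)$. So $(f\mu,f)\mapsto M_1(f)$ is a linear contraction from a subspace of a direct sum of two Hilbert spaces into $L^2(\mathrm P)$. Extending it by orthogonal projection gives linear maps $L_1,N_1$ with
$$
M_1(f)=L_1(f\mu)+N_1(f),\qquad\mathrm E L_1(\varphi)^2\le[\varphi]_i^2,\qquad\mathrm E N_1(f)^2\le C\int f^2\lambda_0 .
$$
The bound on $L_1$ holds for all $\varphi\in L^2(W)$. Define $L_2,N_2$ in the same way, and put $L_r^Q\varphi=L_r(\varphi1_Q)/|Q|$. Let
$$
\|\varphi\|^2=|W|^{-1}\int_W\varphi^2,\qquad\|\varphi\|_{(l)}^2=\max_{r=1,2}\operatorname{av}_l\mathrm E(L_r^Q\varphi)^2.
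$$
From now on $j$ indexes scales. Lemma 3 gives $\|\varphi\|_{(l)}\le C\|\varphi\|$. It also gives numbers $\nu_j\ge0$, with $\nu_m\ge1$ and $\sum\nu_j\le C$, such that
$$
\|\varphi\|_{(l)}\le2^{-(l-j)/4}\nu_j^{1/2}\|\varphi\|\qquad\text{if }j\le l\text{ and }\varphi_j=0. \tag{A.3}
$$
Put $f=a\mu$ and $h=b\mu$. By the Cauchy–Schwarz inequality, dropping $N_1$ and $N_2$ changes $D_k$ by at most $C2^{-k}$ in $L^1(\mathrm P)$. What remains is $\operatorname{av}_k[L_1^Qf\,L_2^Qh-L_1^Qh\,L_2^Qf]$. With $f'=f-f_k$, $h'=h-h_k$ and $w=h_kf'-f_kh'$, this equals
$$
\operatorname{av}_k\big[L_1^Qf'\,L_2^Qh'-L_1^Qh'\,L_2^Qf'\big]+\operatorname{av}_k\big[L_1^Qw\,L_2^Q1-L_1^Q1\,L_2^Qw\big]. \tag{A.4}
$$

*Step 3: the background at each scale.* Let $d_0f=f-f_0$ and $d_jf=f_{j-1}-f_j$ for $j\ge1$. Put $\mu^*=1+\max_k\mu_k$ and
$$
\epsilon_j=\big\|\mu^*(|d_jf|+|d_jh|)\big\|.
$$
The $d_jf$ and $d_jh$ are martingale differences under the uniform distribution on $W$. In $L^4$, the maximal function and the square function of a martingale are bounded by a constant times its terminal value (Doob's inequality; Burkholder, 1966). A1 and the Cauchy–Schwarz inequality therefore give $\sum_j\epsilon_j^2\le C$.

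Each of $f'$, $h'$ and $w$ is a sum over $j\le k$ of terms that have mean zero on the squares of $\mathcal D_j$ and norm at most $\epsilon_j$. By (A.3), for $l\ge k$,
$$
\|f'\|_{(l)},\ \|h'\|_{(l)},\ \|w\|_{(l)}\le2^{-(l-k)/4}x_k,\qquad x_k=\sum_{j\le k}2^{-(k-j)/4}\nu_j^{1/2}\epsilon_j .
$$
Define $\bar\nu_k=\sum_j2^{-|j-k|/4}\nu_j$ and $\bar\epsilon_k^2=\sum_j2^{-|j-k|/4}\epsilon_j^2$. Then $x_k\le\bar\nu_k^{1/2}\bar\epsilon_k$, and both $\sum\bar\nu_k$ and $\sum\bar\epsilon_k^2$ are at most $C$. The first average in (A.4) thus has $L^1(\mathrm P)$ norm at most $2x_k^2\le C\bar\nu_k\bar\epsilon_k$.

*Step 4: telescoping over coarser scales.* For $l\ge k$, put $t_l=\operatorname{av}_l[L_1^Qw\,L_2^Q1]$. If $Q^+\in\mathcal D_{l+1}$ is the parent of $Q$, linearity gives
$$
t_l-t_{l+1}=\operatorname{av}_l\big[L_1^Qw\,(L_2^Q1-L_2^{Q^+}1)\big].
$$
The last factor is $L_2^{Q^+}$ applied to $4\cdot1_Q-1$, which has mean zero and mean square 3 on $Q^+$. By Lemma 3, its second moment is at most $3\nu_{l+1}$. Since $\nu_m\ge1$,
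$$
\mathrm E|t_k|\le Cx_k\Big[\sum_{l=k}^{m-1}2^{-(l-k)/4}\nu_{l+1}^{1/2}+2^{-(m-k)/4}\Big]\le Cx_k\bar\nu_k^{1/2}\le C\bar\nu_k\bar\epsilon_k .
$$
The last term of (A.4) is treated in the same way. Hence $\mathrm E|D_k|\le C(\bar\nu_k\bar\epsilon_k+2^{-k})$.

The $\bar\nu_k$ do not depend on $\xi$. Integrating against $\|\chi\|$ and using Minkowski's inequality, we get $\mathrm E\|e^{(k)}\|\le C(\bar\nu_k\tilde\epsilon_k+2^{-k})$ with $\sum\tilde\epsilon_k^2\le C$. Now (A.2) follows from Hölder's inequality:
$$
\sum_k(\bar\nu_k\tilde\epsilon_k)^{2/3}\le\Big(\sum_k\bar\nu_k\Big)^{2/3}\Big(\sum_k\tilde\epsilon_k^2\Big)^{1/3}.
$$

*Step 5: the median.* Consider a coordinate in which the error of $\hat\beta$ is largest. At least half of the $\hat\beta^{(k)}$ have at least that error in this coordinate. So at least a quarter of all $k$ have both this property and $\hat\kappa^{(k)}\ge\hat\kappa$. By Lemma 1,
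$$
(m+1)\big[\hat\kappa\min(1,\|\hat\beta-\beta^*\|)\big]^{2/3}\le C\sum_k\|\nabla\ell^{(k)}(\beta^*)\|^{2/3}.
$$
Take expectations and apply Jensen's inequality and (A.2). The second assertion of the theorem follows from Markov's inequality. □

### B Proof of Theorem 2

The background will be a product of random factors at all scales. The latent field occasionally empties the neighbourhood of a block, and inside that block two consecutive factors can then be exchanged unnoticed. This lets an effect on type 1 pass from one scale to the next. It enters at the top as an intercept and leaves at the bottom as a slope.

We may assume that $\rho$ is small. Constants $w\le\rho$ and then $a\le w$ will be chosen small, independently of $n$. Put
$$
M=4m,\qquad s_k=2^kn^{-3},\qquad\alpha=a/M,\qquad\eta=\alpha/5,\qquad\epsilon=\alpha^{1/2}.
$$
Define $\delta>0$ by $\tanh\delta=\epsilon\tanh\eta$, so that $\delta$ is of order $\alpha^{3/2}$. Let $\tau(x)=\tanh(\delta x)/\tanh\eta$. On $[-1,1]$ we have $|\tau|\le\epsilon$ and $|\tau'|\le C$.

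#### B.1 The cascade

A *sign* is a uniform variable on $\{-1,1\}$ together with a set, called its domain. All signs are independent. For $1\le k<M$, attach to each point of $s_k\mathbb Z^2$ a sign of level $k$, whose domain is the disc of radius $2s_k$ around that point. Add one sign $y_\top$ with domain $W$. Call this collection $\theta$. It will determine the parameters.

Independently, take nested square grids with sides $s_0,\dots,s_{M-1}=n/2$. Shift them by a uniform vector in $[0,n)^2$ and rotate them by a uniform angle. Denote this random motion by $U$ and call the squares *blocks*.

A block of level $k\ge1$ is assigned the level $k$ sign whose centre is nearest to its own, and it lies in the domain of that sign. A block of level 0 is given a new sign, not in $\theta$, whose domain is the block itself. Let $B_k(u)$ be the level $k$ block containing $u$, let $y_k(u)$ be its sign, and put $y_M(u)=y_\top$.

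Let $Z(B)$ be the union of the $17\times17$ blocks of the same level centred at $B$. For $u\in W$, the domains of $y_k(u)$ and $y_{k+1}(u)$ contain $u$ and have diameter at most $8s_k$. Therefore
$$
\text{both domains lie in }Z(B_k(u)). \tag{B.1}
$$

*Select* each block independently with probability $\alpha$. Put $I_k(u)=0$ if $u\in Z(B)\setminus B$ for some selected block $B$ of level $k$, and $I_k(u)=1$ otherwise. Say that $u$ *survives* if all $I_k(u)=1$. Let $b(x)=1+(e^{\eta x}-1)/\alpha$, which lies in $[1/2,2]$ for $|x|\le2$. Put
$$
T_k^\pm(u)=\begin{cases}b\big(\pm[y_k(u)-y_{k+1}(u)]\big)&\text{if }B_k(u)\text{ is selected},\\1&\text{otherwise.}\end{cases}
$$
For $u\in W$, define
$$
\Lambda_2(u)=\prod_{k=0}^{M-1}I_k(u)\prod_y[1+\tau(z(u))y],\qquad
\Lambda_1^\pm(u)=\Lambda_2(u)\frac{\cosh\delta z(u)}{\cosh\eta}\prod_{k=0}^{M-1}T_k^\pm(u),
$$
where $y$ runs over all signs whose domain contains $u$.

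We compute the means given $(\theta,U)$. The variable $I_k(u)$ has mean $(1-\alpha)^{288}$ and is independent of the selection of $B_k(u)$. Averaging over that selection turns $T_k^\pm$ into $e^{\pm\eta(y_k-y_{k+1})}$, and the product over $k$ telescopes to $e^{\pm\eta(y_0-y_\top)}$. Averaging over $y_0$ gives
$$
\mathrm E[(1+\tau y_0)e^{\pm\eta y_0}]=\cosh\eta\,(1\pm\tanh\delta z)=e^{\pm\delta z}\cosh\eta/\cosh\delta z .
$$
The conditional means of $\Lambda_2$ and $\Lambda_1^\pm$ are therefore
$$
\lambda_2=\lambda_0=(1-\alpha)^{288M}\prod_{y\in\theta}[1+\tau(z)y],\qquad\lambda_1^\pm=\lambda_0\exp(\mp\eta y_\top\pm\delta z), \tag{B.2}
$$
where the product is again over signs whose domain contains the point. These means do not depend on $U$. They follow the semi-parametric model exactly, with slope $\pm\delta$.

#### B.2 The two slopes give the same law

We claim that $(\Lambda_1^+,\Lambda_2)$ and $(\Lambda_1^-,\Lambda_2)$ have the same unconditional law.

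Condition on $U$ and on the selections. A *run* of a surviving point $u\in W$ is a maximal sequence $B_k(u),\dots,B_{k'}(u)$ of selected blocks at consecutive levels. The signs of the run are $y_k(u),\dots,y_{k'+1}(u)$.

Suppose a surviving point $v\in W$ lies in the domain of one of these signs. By (B.1), $v\in Z(B_j(u))$ for some $j\in[k,k']$. Since $v$ survives, $v\in B_j(u)$. If $j>k$, then $B_j(u)\subset Z(B_{j-1}(u))$, and we can repeat the argument. Thus $v\in B_k(u)$.

If $k\ge1$ and $B_{k-1}(v)$ were selected, then $u\in Z(B_{k-1}(v))$ and survival of $u$ would give $B_{k-1}(u)=B_{k-1}(v)$. This contradicts maximality. So the run is also a run of $v$.

It follows that distinct runs have no sign in common, and that a surviving point lies in all or none of the domains of the signs of a run. Now reverse the order of the values of the signs within every run. This permutation preserves their joint law. It leaves $\Lambda_2$ unchanged. Within each run it replaces the differences $y_j-y_{j+1}$ by their negatives, in reverse order, so it turns $\Lambda_1^+$ into $\Lambda_1^-$. This proves the claim.

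#### B.3 Making the pair correlation functions isotropic

Fix the choice of $\pm$ and condition on $(\theta,U)$. Then $A_i=\Lambda_i/\lambda_i$ is a product of factors $A_{ik}$, one for each level. Writing $\bar I_k=I_k/(1-\alpha)^{288}$, they are
$$
A_{2k}=\bar I_k,\qquad A_{1k}=A_{2k}T_k^\pm e^{\mp\eta(y_k-y_{k+1})}\qquad(k\ge1),
$$
$$
A_{20}=\bar I_0[1+\tau(z)y_0],\qquad A_{10}=A_{20}T_0^\pm e^{\pm\eta y_1\mp\delta z}\cosh\delta z/\cosh\eta .
$$
Factors of different levels are independent. Each has mean one, is bounded by $C$, and equals $1+O(\epsilon)$ outside an event of probability $O(\alpha)$. Its variance is thus at most $C\alpha$.

In $A_{i0}$, replace $z(u)$ by the mean $z^\circ(u)$ of $z$ over $B_0(u)$, and call the resulting product $\tilde A_i$. The properties just listed are unaffected, and every level $k$ factor is now constant on level $k$ blocks. The conditional mean of $|A_i-\tilde A_i|$ is at most $C|z-z^\circ|$. By L1, $\int_W|z-z^\circ|\le C|W|s_0=C/n$. Averaging over $\theta$, we get
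$$
\mathrm E\int_W\lambda_i|A_i-\tilde A_i|\le C/n. \tag{B.3}
$$

We next work with kernels in the variable $(u,i)$. Products of kernels are pointwise, and $\preceq$ is the positive semi-definite order. By Schur's product theorem, $0\preceq P\preceq P'$ and $0\preceq R\preceq R'$ imply $0\preceq PR\preceq P'R'$. Put
$$
D_k\big((u,i),(v,j)\big)=1[i=j,\ B_k(u)=B_k(v)],\qquad D=\frac1{2M}\sum_{k=0}^{M-1}D_k .
$$
The blocks are nested, so $D_kD_l=D_{\min(k,l)}$. Consequently $D^2\preceq D$.

Let $\Gamma_k$ be the covariance kernel of the level $k$ factor. The value of this factor on one block is independent of its value on all but a bounded number of other blocks. Hence $0\preceq\Gamma_k\preceq C\alpha D_k$. The second moment kernel of $\tilde A$ is $G=\prod_k(1+\Gamma_k)$. Expanding the product and grouping terms by their smallest index gives
$$
0\preceq G-1\preceq C\alpha(1+C\alpha)^M\sum_kD_k\preceq C'aD .
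$$
Take $a$ so small that $C'a\le w/10$, and put
$$
H=\tfrac12D-\tfrac{1-w}{w}(G-1).
$$
Then $\frac25D\preceq H\preceq\frac12D$, and so $0\preceq H^r\preceq2^{-r}D$ for all $r\ge1$. Therefore
$$
\log(1+H)\succeq\Big(\frac25-\sum_{r\ge2}\frac{2^{-r}}r\Big)D\succeq0,
$$
because the sum equals $\log2-\frac12<\frac15$.

Let $Y$ be a centred Gaussian field with covariance $\log(1+H)$. Let $A^*$ equal $\tilde A$ with probability $1-w$, and $\exp(Y-\frac12\operatorname{Var}Y)$ with probability $w$. Then $A^*$ has mean one and second moment kernel
$$
(1-w)G+w(1+H)=1+wD/2 .
$$
Let $\mathrm P_\theta^\pm$ be the law, given $\theta$ only, of the Cox process with random intensities $\lambda_i^\pm A_i^*$. Its intensities are given by (B.2). Averaging the last display over $U$ shows that $g_{12}=1$ and
$$
g_{11}=g_{22}=g:=1+\frac{w}{4M}\sum_k\mathrm P\big(B_k(u)=B_k(v)\big).
$$
This function depends only on $\|u-v\|$, is positive definite on the plane, and takes values in $[1,1+\rho]$. It depends neither on $\theta$ nor on the choice of $\pm$. So A2 holds.

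#### B.4 Conclusion

Let $\bar{\mathrm P}^\pm$ denote the joint law of $(\theta,X)$. By Section B.2, (B.3) and (2.1), the two marginal laws of $X$ are within $w+C/n$ in total variation. For any estimator $\tilde\beta$, one of the two choices of $\pm$ therefore has
$$
\bar{\mathrm P}^\pm(|\tilde\beta\mp\delta|\ge\delta)\ge\tfrac12(1-w-C/n). \tag{B.4}
$$

Each point lies in at most $CM$ domains. So (B.2) gives $\mathrm E\lambda_0(u)^r=1+O(a)$ for $r\le4$, and hence $\mathrm E[\lambda_0(u)-1]^4\le Ca$. Call $\theta$ *good* if $|W|^{-1}\int(\lambda_0-1)^4\le\rho$. The probability that $\theta$ is not good is at most $Ca/\rho$.

Put $V_k=|W|^{-1}\int(z-z_k)^2$, so that $V_k\ge V_0\ge1/K$. For good $\theta$, the quantity in A3 equals $2V_k+O(\rho^{1/4})$. Thus A1 and A3 hold.

Under $\bar{\mathrm P}^\pm$ we have $\mathrm E[\lambda_i(u)A_i^*(u)-1]^2\le Cw$. For $Q\in\mathcal D_k$ and $r=0,1,2$, the sum $|Q|^{-1}\sum_{u\in X_i\cap Q}z(u)^r$ is therefore within $C(w^{1/2}+2^{-k})$ in $L^2$ of the mean of $z^r$ over $Q$. Expanding $\Delta^2$ in (3.1) gives
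$$
\mathrm E|\hat\kappa^{(k)}-2V_k|\le C(w^{1/2}+2^{-k}).
$$
Apply Markov's inequality first to each $k$, and then to the proportion of $k$ with $\hat\kappa^{(k)}<1/K$. This gives $\bar{\mathrm P}^\pm(\hat\kappa<1/K)\le C(w^{1/2}+1/m)$.

Choose $w$ and then $a$ small, and $n$ large. By (B.4), the event that $\theta$ is good, $\hat\kappa\ge1/K$ and $|\tilde\beta\mp\delta|\ge\delta$ then has probability at least $2/5$. Hence some good $\theta$ has the stated property, with $\delta\ge c(\log n)^{-3/2}$.

For the last assertion of the theorem, take $\epsilon=\alpha$ instead. Every step remains valid. Now $|\lambda_0-1|\le Ca$ for every $\theta$, and $\delta$ is of order $\alpha^2$. □

### C Proofs of Proposition 1 and Theorem 3

*Proof of Proposition 1.* For $0<\epsilon\le1$ we have $\mathrm P(A_i(u)<\epsilon)\le K\epsilon$. Thin each $X_i$ to the conditional intensity $\epsilon\lambda_i1[A_i\ge\epsilon]$. This can only decrease the matrices in (3.1).

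Given the $A_i$, each thinned matrix has mean $\epsilon^2(H-R)$. Here $H$ is deterministic, $H\succeq cI$ by A3, and $\mathrm E\|R\|\le C\epsilon$. By (2.2) and A1, its entries have conditional variance at most $Cn^{-2}$. Hence
$$
\mathrm P(\hat\kappa^{(k)}<c\epsilon^2/2)\le C(\epsilon+\epsilon^{-4}n^{-2}).
$$
Finally, $\hat\kappa<t$ implies that more than a quarter of the $\hat\kappa^{(k)}$ are below $t$, so Markov's inequality gives the bound for $\hat\kappa$. □

*Proof of Theorem 3.* For (a)–(c), Lemma 1 reduces the problem to bounding the second moment of a coordinate of (A.1) with $k=0$. Write this coordinate as $|W|^{-1}\sum_{u\in X_i}\sum_{v\in X_j}h(u,v)$. The function $h$ is bounded and vanishes unless $u$ and $v$ lie in the same square of $\mathcal D_0$. By Step 1 of Section A, $\phi(u,v)=h(u,v)\lambda_i(u)\lambda_j(v)$ is antisymmetric. By A1, $\iint\phi^2\le C|W|$.

(a) The variance given $X_1$ is at most $C|W|^{-2}\sum_{Q\in\mathcal D_0}\#(X_1\cap Q)^2\int_Q\lambda_0$, whose mean is at most $C/|W|$. The conditional mean is $|W|^{-1}\sum_{u\in X_1}\Phi(u)$, where $\Phi(u)=\int h(u,v)\lambda_2(v)\,dv$. By antisymmetry, $\varphi=\Phi\lambda_1$ has mean zero on every unit square, and $\int\varphi^2\le C|W|$. By Lemma 3 with $j=0$ and $l=m$, the conditional mean has second moment at most
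$$
|W|^{-2}\Big(\int\Phi^2\lambda_1+[\varphi]_1^2\Big)\le Cn^{-1/2}.
$$

(b), (c) By A2, the $Y_i$ have variances at most $\log K$. By (2.2), the variance given $Y$ has mean at most $C/|W|$.

For $x=(u,v)$, put $\bar x=(v,u)$ and $\xi_x=Y_i(u)+Y_j(v)$, regarded as an element of $L^2(\mathrm P)$. Put $\tilde\phi=\phi g_{ij}$, which is antisymmetric by isotropy. The mean given $Y$ is $S/|W|$, where $S=\int\tilde\phi(x)\exp(\xi_x-\frac12\|\xi_x\|^2)\,dx$. Hence
$$
\mathrm ES^2=\iint\tilde\phi(x)\tilde\phi(x')e^{\langle\xi_x,\xi_{x'}\rangle}dx\,dx'=\sum_{N\ge1}\frac1{N!}\Big\|\int\tilde\phi(x)\xi_x^{\otimes N}dx\Big\|^2 .
$$
Antisymmetry and telescoping give
$$
\int\tilde\phi(x)\xi_x^{\otimes N}dx=\frac12\sum_{r=0}^{N-1}\int\tilde\phi(x)\,\xi_x^{\otimes r}\otimes(\xi_x-\xi_{\bar x})\otimes\xi_{\bar x}^{\otimes(N-1-r)}\,dx .
$$
Suppose that, for all real $f$ supported on pairs that share a unit square,
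$$
\Big\|\int f(x)(\xi_x-\xi_{\bar x})\,dx\Big\|^2\le T\int f^2. \tag{C.1}
$$
Expanding in an orthonormal basis extends (C.1) to $f$ with values in a Hilbert space. Since $\|\xi_x\|^2\le C$, it follows that
$$
\mathrm ES^2\le T\int\tilde\phi^2\ \sum_{N\ge1}\frac{N^2C^{N-1}}{N!}\le C'T|W|.
$$

It remains to find $T$. The integral in (C.1) equals $\int\varphi\,(Y_i-Y_j)$, where $\varphi(u)=\int[f(u,v)-f(v,u)]\,dv$. This function has mean zero on unit squares, and $\int\varphi^2\le4\int f^2$. Applying Lemma 2 to the spectral measures of $Y_i$ and $Y_j$ gives $T=Cn$, which proves (b).

In case (c), each spectral density $\varrho$ satisfies $\pi\|\omega\|^2\varrho(\omega)\le\int\varrho\le C$. With the vector field $V$ from the proof of Lemma 2,
$$
\int|\hat\varphi|^2\varrho\le C\int\|\hat V\|^2\le C\int\varphi^2.
$$
So $T=C$, which proves (c).

(d) Use polar coordinates $(r,t)$. Graf's addition theorem and the Jacobi–Anger expansion (Watson, 1944) give
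$$
Y_1=2^{-1/2}a_0J_0(r)+\sum_{j\ge1}J_j(r)(a_j\cos jt+b_j\sin jt),\qquad
z=J_0(r)+2\sum_{j\ge1}(-1)^jJ_{2j}(r)\cos2jt,
$$
with independent standard normal $a_j,b_j$. On $W$, $|J_j(r)|\le(r/2)^j/j!\le2^{-j}$ for $j\ge4n$.

So, up to a uniform error of order $2^{-4n}$, adding $\delta z$ to $Y_1$ shifts $O(n)$ of the coefficients by $O(\delta)$ each. By Pinsker's inequality and (2.1), the laws of $X$ for $\beta^*=0$ and $\beta^*=\delta\le1$ are within $C\delta n^{1/2}+Cn^22^{-4n}$ in total variation. Take $\delta=2cn^{-1/2}$ with $c$ small, and argue as for (B.4). □

### D Auxiliary lemmas

**Lemma 1.** *Under A1, $\hat\kappa^{(k)}\min(1,\|\hat\beta^{(k)}-\beta^*\|)\le C\|\nabla\ell^{(k)}(\beta^*)\|$.*

*Proof.* On the unit ball around $\beta^*$, the pairs of types $(i,p)$ alone give $-\nabla^2\ell^{(k)}\succeq c\hat\kappa^{(k)}I$. Put $e=\|\nabla\ell^{(k)}(\beta^*)\|$. If $e\ge c\hat\kappa^{(k)}$, there is nothing to prove. Otherwise, by concavity, $\ell^{(k)}$ is strictly decreasing along every ray from $\beta^*$ beyond the distance $e/(c\hat\kappa^{(k)})<1$. It then has a unique maximizer, which lies within that distance. □

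**Lemma 2.** *Let $F$ be a finite rotation invariant measure on $\mathbb R^2$, and put*
$$
\nu_j(F)=\int\min\big(2^j\|\omega\|,\,2^{-j}\|\omega\|^{-1}\big)\,F(d\omega).
$$
*Then $\sum_j\nu_j(F)\le CF(\mathbb R^2)$. If $\varphi\in L^2$ is supported in a square of $\mathcal D_l$, and $\varphi_j=0$ for some $j\le l$, then its Fourier transform satisfies*
$$
\int|\hat\varphi|^2dF\le C2^{l+j}\nu_j(F)\int\varphi^2 .
$$

*Proof.* The first claim follows by summing two geometric series.

Let $\psi$ be supported in the square. The Cauchy–Schwarz inequality in $u_2$ and Plancherel's theorem in $u_1$ give
$$
\int\sup_{\omega_2}|\hat\psi(\omega)|^2d\omega_1\le C2^l\int\psi^2,
$$
and the same holds with the coordinates exchanged. A circle consists of four graphs over the coordinate axes, each with slope at most one. Hence the mean of $|\hat\psi|^2$ over $\{\|\omega\|=\rho\}$ is at most $C2^l\rho^{-1}\int\psi^2$.

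On each square of $\mathcal D_j$, measure coordinates from the lower left corner, and let $\bar\varphi(u_2)$ be the mean of $\varphi$ over $u_1$. Put
$$
V_1(u)=\int_0^{u_1}[\varphi(t,u_2)-\bar\varphi(u_2)]\,dt,\qquad V_2(u)=\int_0^{u_2}\bar\varphi(t)\,dt .
$$
The normal component of $V$ vanishes on the boundary of each square, so $\operatorname{div}V=\varphi$ on the plane. Therefore $|\hat\varphi|\le\|\omega\|\,\|\hat V\|$. Also $\int\|V\|^2\le C4^j\int\varphi^2$.

Applying the circle bound to both $\varphi$ and $V$ bounds the circular mean of $|\hat\varphi|^2$ by $C2^l\min(\rho^{-1},4^j\rho)\int\varphi^2$. Integrate this over the radial part of $F$, noting that $\hat\varphi(0)=0$. □

**Lemma 3.** *Under A2 there are $\nu_0,\dots,\nu_m\ge0$, with $\nu_m\ge1$ and $\sum\nu_j\le C$, such that the following holds for every type $i$. If $\varphi\in L^2$ is supported in $Q\in\mathcal D_l$, then $[\varphi]_i^2\le C|Q|\int\varphi^2$. If also $\varphi_j=0$ for some $j\le l$, then*
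$$
[\varphi]_i^2\le2^{-(l-j)/2}\nu_j|Q|\int\varphi^2 .
$$

*Proof.* The first bound follows from $g_{ii}\le K$.

Let $\zeta_0$ be a smooth radial probability density supported in the disc of radius $1/2$, and put $\zeta=\zeta_0*\zeta_0$. By A2, $K\zeta+g_{ii}*\zeta$ is continuous, radial and positive definite. By Bochner's theorem it has a rotation invariant spectral measure $F_i$ with mass at most $C$.

Let $G(x)=g_{ii}(\|x\|)1[\|x\|\le3\cdot2^l]$. Replacing $g_{ii}$ by $G$ changes neither $g_{ii}$ nor $g_{ii}*\zeta$ at differences of points of $Q$. Thus
$$
[\varphi]_i^2-\int|\hat\varphi|^2dF_i=(2\pi)^{-2}\int|\hat\varphi|^2(K+\hat G)(1-\hat\zeta)\,d\omega .
$$
In polar coordinates, the bound $|J_0(t)|\le t^{-1/2}$ gives $|\hat G(\omega)|\le C2^{3l/2}\|\omega\|^{-1/2}$. Moreover, $|1-\hat\zeta|\le C\min(1,\|\omega\|^2)$. So the right-hand side is at most $C2^{3l/2}\int\varphi^2$. By Lemma 2, the claim holds with
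$$
\nu_j=C\Big[\sum_i\nu_j(F_i)+2^{-j/2}\Big]+1[j=m].\qquad\square
$$
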